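# DIMENSION BOUNDS FOR $p$-DEPENDENT ATTAINMENT IN ENTROPY-LIKE MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entropy-like minimization problem with $n$ moment constraints can have a solution in $L_p$ and none in $L_\infty$. This paper measures the set $E_p$ of interior moment vectors for which that happens. The constraint functions are assumed to be bounded and linearly independent, and to include a constant. The integrand is assumed to be essentially smooth on the positive half-line, with a continuous positive second derivative comparable to $x^{-1-1/\gamma}$ at infinity. Then $E_p$ has Hausdorff dimension at most $\max\{n-1,\ n-2\gamma(p-1)\}$, and it is countably $(n-1)$-rectifiable for $p\ge 1+1/(2\gamma)$. When $\gamma\ge\frac12$ and $n\ge3$, a single weighted power moment problem on an interval gives equality for every finite $p$. Burg's entropy is the case $\gamma=1$.

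**Key words.** entropy, moment problem, primal attainment, Hausdorff dimension, self-concordant barrier

**AMS subject classifications.** primary 90C25, 49N15; secondary 28A78, 44A60

## 1. Introduction.

Let $(T,\mu)$ be a finite measure space and let $a=(a_1,\dots,a_n)$ be a vector of bounded, linearly independent functions on $T$, with $a_1\equiv1$. For $1\le p\le\infty$, consider the problem

$$
(\mathrm{EP}_p)\qquad
\begin{aligned}
\inf\quad&\int_T\phi(x(t))\,d\mu\\
\text{subject to}\quad&\int_T a(t)x(t)\,d\mu=b,\\
&x\ge0,\qquad x\in L_p(T).
\end{aligned}
$$

The integrand $\phi$ is strictly convex. A standard choice in spectral estimation is Burg's entropy, $\phi(x)=-\log x$.

It is shown in [Borwein and Lewis, 1991] that, under a constraint qualification, the value of $(\mathrm{EP}_p)$ equals that of a finite-dimensional dual problem in which $p$ plays no part. Theorem 4.8 of that paper produces a bounded primal solution whenever the optimal dual combination of the $a_i$ stays uniformly below $d:=\lim_{x\to\infty}\phi(x)/x$. Its Example 3.3 shows that attainment, unlike the value, can depend on $p$: the problem given there is solvable exactly when $p<2$.

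Later work has concentrated on whether there is a solution in $L_1$, and on the singular measures that appear when there is not. See [Borwein and Lewis, 1993], [Csiszár and Matúš, 2012] and [Karlsson, Lindquist, and Ringh, 2016], and also the earlier [Lang and McClellan, 1982]. For the Boltzmann entropy on unbounded domains, the data that admit no solution are described in [Junk, 2000] and [Hauck, Levermore, and Tits, 2008].

We ask a different question, which does not seem to have been considered: *for how many $b$ does the choice of $p$ matter?* Let $E_p$ be the set of $b$ in the interior of the moment cone for which $(\mathrm{EP}_p)$ is attained and $(\mathrm{EP}_\infty)$ is not. These sets decrease as $p$ grows, and $E_1$ consists of all the interior data for which attainment depends on $p$.

The closest earlier result that we know is the theorem of [Larman, 1971] on the relative boundaries of the faces of a convex body. It was used in [Pataki and Tunçel, 2001] and [Drusvyatskiy and Lewis, 2011] to prove that strict complementarity is generic. As we explain in §2, it implies that $E_1$ is Lebesgue null. It gives no bound on dimension, and it does not distinguish one $p$ from another.

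Since $E_p$ is parametrized by part of the boundary of a convex cone, one might expect it to be a hypersurface. That is guaranteed only above a certain exponent. Suppose $\phi$ is essentially smooth and $\phi''(x)$ is comparable to $x^{-1-1/\gamma}$ for large $x$; the precise assumptions are in §2. We prove in §4 that

$$
\dim E_p\ \le\ \max\{\,n-1,\ n-2\gamma(p-1)\,\},\qquad 1\le p<\infty, \tag{1.1}
$$

where $\dim$ is Hausdorff dimension, and that $E_p$ is countably $(n-1)$-rectifiable once $p\ge1+1/(2\gamma)$. No further regularity of $T$, $\mu$ or $a$ is needed.

In §5 we show that, for $\gamma\ge\frac12$ and $n\ge3$, equality holds in (1.1) for all $p$ at once when $a_i(t)=t^{i-1}$ and $\mu$ has a suitable continuous density on $[0,1]$. This covers every integrand with $d<\infty$ listed in [Borwein and Lewis, Examples 5.6, 1991]. For Burg's entropy the largest possible dimension thus falls linearly from $n$ at $p=1$ to $n-1$ at $p=\frac32$. When $\gamma<\frac12$ we prove sharpness only for $p\ge1/(2\gamma)$.

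## 2. Duality.

We first describe $E_p$ in terms of dual variables. The assumptions on $a$ in §1 remain in force. We also assume throughout that:

- $\phi$ is closed and convex, with $(0,\infty)\subset\operatorname{dom}\phi\subset[0,\infty)$;
- $\phi$ is strictly convex and differentiable on $(0,\infty)$, with $\phi'(0+)=-\infty$;
- $d<\infty$.

If $d=\infty$, then every $E_p$ is empty by [Borwein and Lewis, Thm. 4.8, 1991]. Subtracting $d\cdot x$ from $\phi(x)$ changes the objective by the constant $db_1$, so we take $d=0$.

Then $\phi'$ maps $(0,\infty)$ homeomorphically onto $(-\infty,0)$. Put
$$f(y):=(\phi^*)'(-y)=(\phi')^{-1}(-y)\quad(y>0),\qquad f(0):=\infty .$$
We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

**DEFINITION 2.1.** The integrand $\phi$ has *index* $\gamma>0$ if $\phi''$ is continuous and positive on $(0,\infty)$ and $\phi''(x)\asymp x^{-1-1/\gamma}$ for $x\ge1$.

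In that case $-\phi'(x)=\int_x^\infty\phi''\asymp x^{-1/\gamma}$ for $x\ge1$. Hence, on each bounded interval $(0,Y]$,

$$
f(y)\asymp y^{-\gamma},\qquad -f'(y)\asymp y^{-\gamma-1}. \tag{2.2}
$$

Let $K:=\{\lambda\in\mathbb R^n\mid\lambda\cdot a\ge0\text{ a.e.}\}$. This closed convex cone contains no line, and $e:=(1,0,\dots,0)$ is an interior point. Its boundary $\partial K$ consists of those $\lambda$ with $\operatorname{ess\,inf}\lambda\cdot a=0$.

After a change in the sign of the multiplier, the dual problem is to maximize $-b\cdot\lambda-G(\lambda)$, where
$$G(\lambda):=\int_T\phi^*(-\lambda\cdot a)\,d\mu .$$
The function $G$ is proper and convex, and $\operatorname{int}K\subset\operatorname{dom}G\subset K$. For $\lambda\in K$ put
$$x_\lambda:=f(\lambda\cdot a),\qquad b(\lambda):=\int_Ta\,x_\lambda\,d\mu,$$
where $b(\lambda)$ is defined only if $x_\lambda\in L_1$. Finally, let $\mathcal M$ be the interior of the moment cone $\{\int ax\,d\mu\mid0\le x\in L_1\}$.

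The next lemma is standard; compare [Csiszár and Matúš, Lemma 4.10, 2012].

**LEMMA 2.3.** *Every $b(\lambda)$ lies in $\mathcal M$, and $x_\lambda$ is the unique optimal solution of $(\mathrm{EP}_1)$ for $b=b(\lambda)$. For $b\in\mathcal M$ and $1\le p\le\infty$, the problem $(\mathrm{EP}_p)$ is attained if and only if $b=b(\lambda)$ for some $\lambda\in K$ with $x_\lambda\in L_p$.*

*Proof.* If $b(\lambda)\notin\mathcal M$, separation gives $0\ne v\in K$ with $\int(v\cdot a)x_\lambda\,d\mu=0$. This is impossible, because $x_\lambda>0$.

If $x$ is feasible and $G(\lambda)<\infty$, then
$$\int\phi(x)\,d\mu+b\cdot\lambda+G(\lambda)=\int\big[\phi(x)+\phi^*(-\lambda\cdot a)+x\,\lambda\cdot a\big]\,d\mu\ \ge0,$$
with equality exactly when $x=x_\lambda$ almost everywhere. Suppose $x_\lambda\in L_1$. The bracket vanishes at $x=x_\lambda$, and its first two terms have integrable minorants, so $G(\lambda)<\infty$. This proves the first assertion and the "if" part of the second.

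Now let $b\in\mathcal M$. The moment vectors of bounded nonnegative functions form a dense convex subset of the moment cone, so they include all of $\mathcal M$. Applying this to $b-\eta\int a\,d\mu$, for small $\eta>0$, gives a bounded feasible $x\ge\eta$. By [Borwein and Lewis, Cor. 2.6, 1991], such a point ensures that the primal and dual values agree and that the dual value is attained, at $\lambda$ say. The display then forces any primal optimum to be $x_\lambda$. □

Since $x_\lambda$ is unbounded exactly when $\lambda\in\partial K$, we obtain

$$
E_p=\{b(\lambda)\mid\lambda\in\partial K,\ x_\lambda\in L_p\},\qquad1\le p<\infty. \tag{2.4}
$$

**LEMMA 2.5.** *Suppose $\phi$ has index $\gamma$. If $|\lambda|,|\tilde\lambda|\le R$ and both $b(\lambda)$ and $b(\tilde\lambda)$ are defined, then $|b(\lambda)-b(\tilde\lambda)|\ge c|\lambda-\tilde\lambda|$. The constant $c>0$ depends only on $\phi$, $R$, $\operatorname{ess\,sup}|a|$ and a lower bound for the least eigenvalue of $\int aa^Td\mu$.*

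*Proof.* Put $P=\lambda\cdot a$ and $\tilde P=\tilde\lambda\cdot a$. By (2.2),
$$(\lambda-\tilde\lambda)\cdot(b(\tilde\lambda)-b(\lambda))=\int(P-\tilde P)\big(f(\tilde P)-f(P)\big)\,d\mu\gtrsim\int(P-\tilde P)^2d\mu\gtrsim|\lambda-\tilde\lambda|^2 .\qquad\square$$

We use Larman's theorem in the following form.

**THEOREM 2.6** [Drusvyatskiy and Lewis, Thm. 3.3, 2011]. *For any extended-real-valued convex function on $\mathbb R^n$, the union of the relative boundaries of its subdifferentials is Lebesgue null.*

**COROLLARY 2.7.** *The set $E_1$ is Lebesgue null, whether or not $\phi$ has an index.*

*Proof.* Let $b=b(\lambda)$ with $\lambda\in\partial K$. By the proof of Lemma 2.3, $\lambda$ is dual optimal, so $-b\in\partial G(\lambda)$. Choose a nonzero functional $\nu$ that is nonnegative on $K$ and vanishes at $\lambda$. Then $\nu_1=\nu\cdot e>0$, and $-b-\nu\in\partial G(\lambda)$.

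On the other hand, if $-b'\in\partial G(\lambda)$, then
$$b_1'\ge\frac{G(\lambda)-G(\lambda+\eta e)}{\eta}\ge\int f(\lambda\cdot a+\eta)\,d\mu\ \uparrow\ b_1\quad\text{as }\eta\downarrow0 .$$
So the first coordinate is not constant on $\partial G(\lambda)$ and is largest at $-b$. Hence $-b$ lies in the relative boundary of $\partial G(\lambda)$, and Theorem 2.6 applies. □

Thus, for almost every $b\in\mathcal M$, the sufficient condition for attainment in [Borwein and Lewis, Thm. 4.8, 1991] is also necessary.

## 3. Examples.

We begin with the example that prompted the question.

*Example 3.1.* Take $T=[0,1]$ with Lebesgue measure, $a(t)=(1,t)$ and $\phi(x)=1/x$, so that $f(y)=y^{-1/2}$. The nonzero points of $\partial K$ give the functions $rt$ and $r(1-t)$ with $r>0$. By (2.4),
$$E_p=\{b\mid b_1=3b_2>0\}\cup\{b\mid2b_1=3b_2>0\}\quad\text{for }p<2,$$
and $E_p$ is empty for $p\ge2$. The point $b=(3,1)$ is the two-constraint form of [Borwein and Lewis, Example 3.3, 1991].

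The assumption $a_1\equiv1$ cannot simply be dropped.

*Example 3.2.* In Example 3.1, keep only the constraint $\int_0^1tx(t)\,dt=b$. Rescaling the one-constraint form of the same published example shows that the optimal solution is $3b/(2\sqrt t)$. So attainment depends on $p$ for every $b>0$.

The term $n-1$ in (1.1) is also needed, however large $p$ is.

*Example 3.3.* Suppose $\phi$ has index $\gamma$. Take $T=[0,1]$, $n\ge2$ and $a_i(t)=t^{i-1}$. Let $d\mu=\rho(t)\,dt$ have full support, with $\rho(t)\lesssim e^{-1/t}$. If $\lambda\cdot a=tS(t)$, where $S$ is a polynomial of degree at most $n-2$ that is positive on $[0,1]$, then $\lambda\in\partial K$ and $x_\lambda\in L_p$ for every finite $p$. These $\lambda$ fill a relatively open subset of a hyperplane. By Lemma 2.5, $\dim E_p\ge n-1$ for all finite $p$.

## 4. Unbounded primal solutions.

Throughout this section $\phi$ has index $\gamma$. Put $p_*:=1+1/(2\gamma)$, fix $1<p\le p_*$ and $R>0$, and write
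$$s:=\gamma p,\qquad\alpha:=s-\gamma\in(0,\tfrac12],$$
$$\Sigma:=\Big\{\lambda\in\partial K\ \Big|\ |\lambda|\le R,\ \int(\lambda\cdot a)^{-s}d\mu\le R\Big\}.$$
By (2.2) and (2.4), $E_p$ is the union of the sets $b(\Sigma)$ over $R=1,2,\dots$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$, let $0<\delta\le1$, and put $\varepsilon:=\delta^2$. We shall estimate the volume of $b(\Sigma)+\delta\mathbb B$. No implied constant will depend on $\delta$.

The idea is to compare the moments of $x_\lambda$ with those of $(\lambda\cdot a)^{-s}\asymp x_\lambda^p$. The latter are bounded on $\Sigma$ and, up to a constant factor, form the gradient of a convex function. This yields a family of ellipsoids of bounded total volume. We then show that $b(\Sigma)+\delta\mathbb B$ is covered by translates of short pieces of these ellipsoids.

The packing step is modelled on the cap coverings of [Ewald, Larman, and Rogers, 1970] and [Bárány and Larman, 1988]; see [Abdelkader and Mount, 2018] for a version with ellipsoids. To adapt the ellipsoids to the shape of $K$, we use a self-concordant barrier.

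**THEOREM 4.1** [Nesterov and Nemirovskii, Thms. 2.1.1 and 2.5.1, Prop. 2.3.2, 1994]. *Let $K\subset\mathbb R^n$ be a closed convex cone with nonempty interior that contains no line. There exist a constant $\vartheta$ and a $C^3$ function $B$ on $\operatorname{int}K$, with positive definite Hessian, such that the norms $\|v\|_\lambda:=(v\cdot\nabla^2B(\lambda)v)^{1/2}$ have the following properties for all $\lambda\in\operatorname{int}K$:*

(i) *if $\|v\|_\lambda<1$, then $\lambda+v\in\operatorname{int}K$;*

(ii) *if $\|v\|_\lambda\le\frac12$, then $\frac12\|w\|_\lambda\le\|w\|_{\lambda+v}\le2\|w\|_\lambda$ for all $w$;*

(iii) *$\nabla B(\lambda)\cdot(\lambda'-\lambda)\le\vartheta$ for all $\lambda'\in K$.*

Applying (i) to multiples of $\pm v$ gives

$$
|v\cdot a|\le\|v\|_\lambda\ \lambda\cdot a\quad\text{a.e.} \tag{4.2}
$$

The ball about $\lambda$ of radius $(\operatorname{ess\,inf}\lambda\cdot a)/\operatorname{ess\,sup}|a|$ lies in $K$, so (iii) gives

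$$
|\nabla B(\lambda)|\lesssim(\operatorname{ess\,inf}\lambda\cdot a)^{-1}. \tag{4.3}
$$

For $\lambda\in\operatorname{int}K$, define a matrix and two ellipsoids by
$$A(\lambda):=\int aa^T(\lambda\cdot a)^{-s-1}d\mu+\varepsilon\nabla^2B(\lambda),$$
$$U(\lambda):=\tfrac12\delta A(\lambda)^{-1/2}\mathbb B,\qquad\Omega(\lambda):=\delta A(\lambda)^{1/2}\mathbb B .$$
If $v\in U(\lambda)$, then $v\cdot A(\lambda)v\le\varepsilon/4$, and so $\|v\|_\lambda\le\frac12$. By (4.2) and Theorem 4.1(ii),

$$
|v\cdot a|\le\tfrac12\lambda\cdot a\ \text{ a.e.},\qquad A(\lambda+v)\asymp A(\lambda)\qquad(v\in U(\lambda)). \tag{4.4}
$$

The second relation compares quadratic forms, with constants depending only on $s$.

**LEMMA 4.5.** *There are points $\lambda^1,\dots,\lambda^N\in\Sigma+\varepsilon e$ such that the sets $\lambda^i+U(\lambda^i)$ cover $\Sigma+\varepsilon e$ and*
$$\sum_{i=1}^N\operatorname{vol}\Omega(\lambda^i)\lesssim1 .$$
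*All the semiaxes of each $\Omega(\lambda^i)$ have length $\gtrsim\delta$, and the longest has length at least $1$.*

*Proof.* Let $\lambda\in\Sigma+\varepsilon e$. The function $\lambda\cdot a$ is bounded above by a constant and the $a_i$ are linearly independent, so $A(\lambda)\gtrsim I$. This gives the lower bound on all the semiaxes. Since $\lambda-\varepsilon e\notin\operatorname{int}K$, Theorem 4.1(i) gives $\varepsilon\|e\|_\lambda\ge1$. Hence $\delta^2\,e\cdot A(\lambda)e\ge1$, which gives the bound on the longest semiaxis.

Next, $A$ is the derivative of the map
$$F(\lambda):=-\frac1s\int a\,(\lambda\cdot a)^{-s}d\mu+\varepsilon\nabla B(\lambda).$$
As $A$ is positive definite, $F$ is injective on the convex set $\operatorname{int}K$. By (4.3), (4.4) and the definition of $\Sigma$, we have $|F|\lesssim1$ on $\lambda+U(\lambda)$ for every $\lambda\in\Sigma+\varepsilon e$.

Fix $\eta\in(0,1)$, and suppose that $\lambda^i\in\Sigma+\varepsilon e$ are such that the sets $\lambda^i+\eta U(\lambda^i)$ are disjoint. Their images under $F$ are disjoint and lie in a fixed ball. The change of variables formula and (4.4) give
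$$\Big(\frac\eta2\Big)^n\sum_i\operatorname{vol}\Omega(\lambda^i)=\sum_i\det A(\lambda^i)\,\operatorname{vol}\big(\eta U(\lambda^i)\big)\lesssim1 .$$
Since $\operatorname{vol}\Omega(\lambda^i)\gtrsim\delta^n$, this also bounds the number of points. We may therefore take the family to be maximal.

For any $\lambda\in\Sigma+\varepsilon e$, the set $\lambda+\eta U(\lambda)$ then meets some $\lambda^i+\eta U(\lambda^i)$. Applying (4.4) at a common point gives $U(\lambda)\subset C\,U(\lambda^i)$, with $C$ depending only on $s$. Thus $\lambda-\lambda^i\in\eta(1+C)U(\lambda^i)$, and it suffices to choose $\eta=1/(1+C)$. □

**LEMMA 4.6.** *There is a constant $C$ such that, whenever $\lambda\in\Sigma$ and $\lambda+\varepsilon e\in\lambda^i+U(\lambda^i)$,*
$$b(\lambda)-b(\lambda^i)\in C\,\Omega(\lambda^i)\cap C\varepsilon^\alpha\mathbb B .$$

*Proof.* Write $P=\lambda\cdot a$, $Q=\lambda^i\cdot a$, $A=A(\lambda^i)$ and $v=\lambda+\varepsilon e-\lambda^i$. Then $P+\varepsilon=Q+v\cdot a$, and
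$$P+\varepsilon\asymp Q,\qquad\varepsilon\le Q\lesssim1,\qquad\int Q^{-s}d\mu\le R,\qquad\int(v\cdot a)^2Q^{-s-1}d\mu\le\varepsilon .$$
By (2.2), considering separately the cases $P<\varepsilon$ and $P\ge\varepsilon$,
$$|f(P)-f(P+\varepsilon)|\lesssim g_1:=\frac{\varepsilon P^{-\gamma}}{P+\varepsilon}.$$
By (2.2) and (4.4),
$$|f(P+\varepsilon)-f(Q)|\lesssim g_2:=|v\cdot a|\,Q^{-\gamma-1}.$$

We first bound the Euclidean norm. Since $P^\alpha\varepsilon^{1-\alpha}\le P+\varepsilon$, we have $g_1\le\varepsilon^\alpha P^{-s}$, so $\int g_1\,d\mu\le R\varepsilon^\alpha$. Since $2\alpha\le1$ and $Q\ge\varepsilon$, the Cauchy–Schwarz inequality gives
$$\int g_2\,d\mu\le\Big(\int(v\cdot a)^2Q^{-s-1}d\mu\Big)^{1/2}\Big(\int Q^{-s}Q^{2\alpha-1}d\mu\Big)^{1/2}\le\varepsilon^{1/2}R^{1/2}\varepsilon^{\alpha-1/2}.$$
Hence $|b(\lambda)-b(\lambda^i)|\lesssim\varepsilon^\alpha$.

The support function of $\Omega(\lambda^i)$ is $w\mapsto\delta(w\cdot Aw)^{1/2}$. By (4.2), for any $w\in\mathbb R^n$,
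$$\int|w\cdot a|\,g_1\,d\mu\lesssim\varepsilon\|w\|_{\lambda^i}\int P^{-\gamma}d\mu\lesssim\varepsilon\|w\|_{\lambda^i}\le\delta(w\cdot Aw)^{1/2}.$$
Since $Q^{-\gamma-1}\lesssim Q^{-s-1}$, the Cauchy–Schwarz inequality also gives
$$\int|w\cdot a|\,g_2\,d\mu\lesssim\int|w\cdot a|\,|v\cdot a|\,Q^{-s-1}d\mu\le\delta(w\cdot Aw)^{1/2}.$$
So $|w\cdot(b(\lambda)-b(\lambda^i))|\lesssim\delta(w\cdot Aw)^{1/2}$ for all $w$, which is the remaining inclusion. □

At $p=p_*$ we can parametrize $b(\Sigma)$ directly, by an argument in the spirit of [Minty, 1962].

**LEMMA 4.7.** *If $p=p_*$, then $b(\Sigma)$ is a Lipschitz image of a subset of $\mathbb R^{n-1}$.*

*Proof.* For each $\lambda\in\Sigma$ choose $\nu(\lambda)$, nonnegative on $K$ and vanishing at $\lambda$, so that
$$m(\lambda):=\int a\,(\lambda\cdot a)^{-s}d\mu+\nu(\lambda)$$
has first coordinate $R$. This is possible because every nonzero functional of this kind has a positive first coordinate. Thus $m(\Sigma)$ lies in a hyperplane.

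Let $\lambda,\tilde\lambda\in\Sigma$, and put $P=\lambda\cdot a$, $\tilde P=\tilde\lambda\cdot a$ and
$$J:=\int(P-\tilde P)(\tilde P^{-s}-P^{-s})\,d\mu .$$
As in Lemma 2.5, $J\gtrsim|\lambda-\tilde\lambda|^2$. Moreover,
$$(\lambda-\tilde\lambda)\cdot(m(\tilde\lambda)-m(\lambda))=J+\lambda\cdot\nu(\tilde\lambda)+\tilde\lambda\cdot\nu(\lambda)\ge J .$$
It follows that $J^{1/2}\lesssim|m(\lambda)-m(\tilde\lambda)|$.

Now $s=\gamma+\frac12$, so for $0<y\le z$,
$$(y^{-\gamma}-z^{-\gamma})^2\le\gamma\,(z-y)(y^{-s}-z^{-s})\,y^{-s}.$$
Indeed, both sides are homogeneous of degree $-2\gamma$. For $y=1$ the inequality is the product of $1-z^{-\gamma}\le\gamma(z-1)$ and $1-z^{-\gamma}\le1-z^{-s}$. Using (2.2) and the Cauchy–Schwarz inequality, we obtain
$$|b(\lambda)-b(\tilde\lambda)|\lesssim\int|P^{-\gamma}-\tilde P^{-\gamma}|\,d\mu\lesssim J^{1/2}\Big(\int(P^{-s}+\tilde P^{-s})\,d\mu\Big)^{1/2}\lesssim|m(\lambda)-m(\tilde\lambda)| .$$
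So $b(\lambda)$ is a Lipschitz function of $m(\lambda)$. □

These lemmas give the upper bound. We call a set *countably $(n-1)$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^{n-1}$.

**THEOREM 4.8.** *Under the assumptions of §2, suppose $\phi$ has index $\gamma$, and let $p_*=1+1/(2\gamma)$.*

(i) *If $1<p\le p_*$ and $R>0$, then*
$$\operatorname{vol}\big(b(\Sigma)+\delta\mathbb B\big)\lesssim\delta^{2\gamma(p-1)}\qquad(0<\delta\le1).$$

(ii) *If $p_*\le p<\infty$, then $E_p$ is countably $(n-1)$-rectifiable.*

*Consequently (1.1) holds for all $1\le p<\infty$, for packing dimension as well as Hausdorff dimension.*

*Proof.* Since $\alpha\le\frac12$, we have $\delta\le\varepsilon^\alpha$. By Lemma 4.5, $\delta\mathbb B\subset C\Omega(\lambda^i)$. So Lemmas 4.5 and 4.6 give, with a larger $C$,
$$b(\Sigma)+\delta\mathbb B\subset\bigcup_{i=1}^N\Big(b(\lambda^i)+\big(C\Omega(\lambda^i)\cap C\varepsilon^\alpha\mathbb B\big)\Big).$$
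Enclose $C\Omega(\lambda^i)$ in the smallest box parallel to its axes. The longest side of this box has length at least $2C$, and after intersecting with $C\varepsilon^\alpha\mathbb B$ we may shorten that side to $2C\varepsilon^\alpha$. The $i$th set therefore has volume $\lesssim\varepsilon^\alpha\operatorname{vol}\Omega(\lambda^i)$. Summing over $i$ proves (i).

Part (ii) follows from Lemma 4.7 and the inclusion $E_p\subset E_{p_*}$.

By (i), each $b(\Sigma)$ has upper box dimension at most $n-2\gamma(p-1)$. Taking the union over $R=1,2,\dots$ gives the last assertion for $1<p\le p_*$. It is trivial for $p=1$, and it follows from (ii) for $p>p_*$. □

## 5. Power moments.

We now show that the exponent in Theorem 4.8 cannot be improved. Suppose $\phi$ has index $\gamma$, and let $T=[0,1]$, $n\ge3$ and $a_i(t)=t^{i-1}$. The proof of [Borwein and Lewis, Thm. 5.5, 1991] needs $\mu$ to dominate a multiple of Lebesgue measure. Our density will instead vanish on a nowhere dense set of positive length. We give it random coefficients and estimate an energy integral, a familiar method for graphs of lacunary series (see [Hunt, 1998]).

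For $j\ge1$, let $D_j$ be the set of odd multiples of $2^{-j}$ in $(0,1)$. Put $r_j:=2^{-j}/(10j^2)$ and
$$Z:=\{u\in[0,1]\mid|u-\theta|\ge2r_j\text{ for all }j\ge1\text{ and }\theta\in D_j\}.$$
The length removed is at most $\sum_j2^{j-1}\cdot4r_j=\pi^2/30$, so $Z$ has length $|Z|>0$. Define
$$h_0:=\max\{\gamma,\tfrac12\},\qquad h(t):=h_0+\frac{|Z\cap[0,t]|}{|Z|}.$$
The function $h$ is Lipschitz. It carries normalized Lebesgue measure on $Z$ to the uniform distribution on $[h_0,h_0+1]$.

Let $\chi$ be a smooth function that is positive on $(-1,1)$ and zero elsewhere. For $\theta\in D_j$ put
$$\rho_\theta(t):=e^{-1/t}\,e^{-\sqrt j}\,2^{-j(2h(\theta)-1)}\,\chi\Big(\frac{t-\theta}{r_j}\Big).$$
Let the $\xi_\theta$ be independent and uniformly distributed on $[1,2]$, and set

$$
\rho:=\sum_{j\ge1}\sum_{\theta\in D_j}\xi_\theta\rho_\theta,\qquad d\mu:=\rho(t)\,dt. \tag{5.1}
$$

For fixed $j$ the supports of the $\rho_\theta$ are disjoint. Since $h\ge\frac12$, the series converges uniformly and $\rho(t)\lesssim e^{-1/t}$. If $\gamma\ge1$, the derivative of the $j$th inner sum is $O(j^2e^{-\sqrt j})$, so $\rho\in C^1$. In every case $\rho$ is positive on a dense open set. Hence $K$ is the cone of polynomials of degree less than $n$ that are nonnegative on $[0,1]$.

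Given $u\in(0,1]$ and $j\ge1$, there is a $\theta\in D_j$ with $|\theta-u|\le2^{-j}$. For this $\theta$,

$$
|t-u|\le2^{1-j}\ \text{ on }\operatorname{supp}\rho_\theta,\qquad\int_0^1\rho_\theta\,dt\gtrsim j^{-2}e^{-\sqrt j}\,4^{-jh(u)}, \tag{5.2}
$$

uniformly for $u$ bounded away from $0$. The second estimate holds because $j|h(\theta)-h(u)|\lesssim1$, and because $t\ge\theta/2\ge u/4$ on the support.

**LEMMA 5.3.** *Let $0<u\in Z$ and $\beta\ge\frac12$. For every choice of the $\xi_\theta$, the integral $\int|t-u|^{-2\beta}d\mu$ is finite if $\beta<h(u)$ and infinite if $\beta>h(u)$.*

*Proof.* Divergence for $\beta>h(u)$ follows from (5.2) on letting $j\to\infty$.

Suppose $\beta<h(u)$, and choose $\eta>0$ such that $h\ge\beta$ within distance $\eta$ of $u$. Since $u\in Z$, on the support of $\rho_\theta$, for $\theta\in D_j$, we have $|t-u|\ge|\theta-u|/2\ge r_j$. The terms with $|\theta-u|>\eta$ therefore contribute at most $(\eta/2)^{-2\beta}\mu(T)$ in total. The remaining terms with $\theta\in D_j$ contribute at most a constant times
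$$e^{-\sqrt j}\,2^{-j(2\beta-1)}\int_{r_j}^1\tau^{-2\beta}d\tau\le e^{-\sqrt j}\,(2^jr_j)^{1-2\beta}\log\frac1{r_j}\lesssim j^{4\beta-1}e^{-\sqrt j}.$$
This is summable in $j$. □

In the space of polynomials of degree at most $n-3$, let $\mathcal S$ be a ball about the constant $1$, so small that $|S-1|\le\frac12$ and $|S'|\le\frac12$ on $[0,1]$ for all $S\in\mathcal S$. For $z=(u,S)\in Z\times\mathcal S\subset\mathbb R^{n-1}$, put
$$P_z(t):=(t-u)^2S(t),$$
and let $\lambda_z\in\partial K$ be the coefficient vector of $P_z$. We claim that

$$
|\lambda_z-\lambda_{\tilde z}|\gtrsim|z-\tilde z|. \tag{5.4}
$$

Indeed, the derivative of $P_{\tilde z}-P_z$ at $u$ is $(u-\tilde u)[2\tilde S(u)+(u-\tilde u)\tilde S'(u)]$, and the bracket is at least $\frac12$. This bounds $|u-\tilde u|$. The identity
$$(t-u)^2(S-\tilde S)=P_z-P_{\tilde z}+[(t-\tilde u)^2-(t-u)^2]\tilde S$$
then bounds $|S-\tilde S|$.

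**LEMMA 5.5.** *Let $2(h_0-\gamma)<\sigma'<\sigma<1$, and put*
$$Z':=\Big\{u\in Z\ \Big|\ \sigma'<2(h(u)-\gamma)<\frac{\sigma'+\sigma}2\Big\}.$$
*Then, almost surely, $\dim\{b(\lambda_z)\mid z\in Z'\times\mathcal S\}\ge n-\sigma$.*

*Proof.* The set $Z'$ has positive length and is bounded away from $0$. Lemma 5.3, with $\beta=h_0\ge\gamma$, shows that $b(\lambda_z)$ is defined for every $z\in W:=Z'\times\mathcal S$. All the implied constants below are nonrandom.

Fix $z,\tilde z\in W$ with $u\ne\tilde u$. Let $L\ge4$ be a large constant, and let $j$ be the least integer with $2^{-j}\le|u-\tilde u|/L$. Take $\theta\in D_j$ as in (5.2). On the support of $\rho_\theta$,
$$P_z\le6\cdot4^{-j},\qquad P_{\tilde z}\ge\tfrac12(L-2)^24^{-j}.$$
By (2.2), we can fix $L$, depending only on $\phi$, so that $f(P_z)-f(P_{\tilde z})\gtrsim4^{\gamma j}$ on that support.

The difference $X:=b_1(\lambda_z)-b_1(\lambda_{\tilde z})$ is an affine function of $\xi_\theta$. By (5.2) and the definition of $Z'$, its slope is
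$$\kappa:=\int_0^1\rho_\theta\,[f(P_z)-f(P_{\tilde z})]\,dt\gtrsim j^{-2}e^{-\sqrt j}\,4^{-j(h(u)-\gamma)}\gtrsim2^{-j\sigma}\gtrsim|u-\tilde u|^\sigma .$$
Conditionally on all the other coefficients, $X$ is therefore uniformly distributed on an interval of length $\kappa$.

Since every $\xi_\theta\ge1$, the least eigenvalue of $\int aa^Td\mu$ has a nonrandom positive lower bound. Lemma 2.5 and (5.4) now give
$$|b(\lambda_z)-b(\lambda_{\tilde z})|\gtrsim|z-\tilde z|+|X| .$$
Hence, for $k>1$,
$$\mathbb E\,|b(\lambda_z)-b(\lambda_{\tilde z})|^{-k}\lesssim\frac1\kappa\int_{\mathbb R}\big(|z-\tilde z|+|y|\big)^{-k}dy\lesssim|z-\tilde z|^{1-k}\,|u-\tilde u|^{-\sigma}.$$

Use polar coordinates for $z-\tilde z\in\mathbb R^{n-1}$. The angular integral of the right-hand side converges because $\sigma<1$, and the radial integral converges when $k<n-\sigma$. For $1<k<n-\sigma$, it follows that almost surely
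$$\int_W\int_W|b(\lambda_z)-b(\lambda_{\tilde z})|^{-k}\,dz\,d\tilde z<\infty .$$
A set that carries a nonzero finite measure of finite $k$-energy has dimension at least $k$ [Falconer, Thm. 4.13, 1990]. Letting $k\uparrow n-\sigma$ along a sequence completes the proof. □

**THEOREM 5.6.** *Under the assumptions of §2, suppose $\phi$ has index $\gamma$. Let $T=[0,1]$, $n\ge3$ and $a_i(t)=t^{i-1}$. There is a continuous function $\rho\ge0$, positive on a dense open set, such that for $d\mu=\rho\,dt$,*
$$\dim E_p=\max\{\,n-1,\ n-2\gamma(p-1)\,\}\qquad\text{whenever }\max\Big\{1,\frac1{2\gamma}\Big\}\le p<\infty .$$
*If $\gamma\ge1$, then $\rho$ can be taken continuously differentiable.*

*Proof.* Choose the coefficients in (5.1) so that the conclusion of Lemma 5.5 holds for all admissible rational pairs $\sigma',\sigma$. Theorem 4.8 gives the upper bound. For $p\ge p_*$, Example 3.3 gives the lower bound.

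The remaining exponents satisfy $h_0\le\gamma p<\gamma+\frac12$. Take rationals with $2\gamma(p-1)<\sigma'<\sigma<1$. Then $h(u)>\gamma p$ for all $u\in Z'$. By Lemma 5.3, (2.2) and (2.4), the set in Lemma 5.5 is contained in $E_p$. Hence $\dim E_p\ge n-\sigma$, and we let $\sigma\downarrow2\gamma(p-1)$. □

By Lemma 5.3, each of the problems in Lemma 5.5 is attained for $p<h(u)/\gamma$ and not for $p>h(u)/\gamma$. So each has a finite critical exponent, as in Example 3.1.

The substitution $\tau=\mu[0,t]$ is a homeomorphism. The same sets $E_p$ therefore arise with Lebesgue measure on an interval and continuous constraint functions. For Burg's entropy those functions cannot be Lipschitz, since [Borwein and Lewis, Thm. 5.5, 1991] would then make every $E_p$ empty.

We end with the four integrands with $d<\infty$ from [Borwein and Lewis, Examples 5.6, 1991]. Each satisfies the assumptions of §2 and has index at least $\frac12$.

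*Examples 5.7.* For $n\ge3$ and $1\le p\le p_*$, the last column gives the largest possible dimension of $E_p$. For $p_*\le p<\infty$, the set $E_p$ is countably $(n-1)$-rectifiable and its largest possible dimension is $n-1$.

| $\phi(x)$ | $\gamma$ | $p_*$ | largest value of $\dim E_p$ |
|---|---|---|---|
| $-\log x$ | $1$ | $3/2$ | $n+2-2p$ |
| $x\log x-(1+x)\log(1+x)$ | $1$ | $3/2$ | $n+2-2p$ |
| $(rx-x^r)/(1-r)$, $0<r<1$ | $1/(1-r)$ | $(3-r)/2$ | $n-2(p-1)/(1-r)$ |
| $1/x$ | $1/2$ | $2$ | $n+1-p$ |

We do not know the largest possible dimension when $\gamma<\frac12$ and $p<1/(2\gamma)$.
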